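# The Butterfly Effect of One Extra Slot in Hierarchical Selfish Caching Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a selfish caching game, each node stores the items that save it the most routing cost, given what the nodes on its request paths store. Earlier work showed that extra storage can worsen the price of anarchy by raising the social optimum. We ask what one extra cache slot does to the equilibrium itself. We study hierarchical networks, i.e., trees in which all requests travel toward the root, with equal-sized items and fixed tie-breaking. We show that a node $k$ hops below the new slot replaces at most $F_k$ items, where $F_k$ is the $k$-th Fibonacci number, and that this bound is attained. If its capacity is $c\ge1$, the node keeps at least a fraction $c/(c+F_k)$ of its caching gain, which is tight up to one hop. We then assume that all nodes have the same request rates. With a single server and two popularity levels (ties broken by level), the number of items of each level in a cache changes by at most one. With three levels, there are single-server chains of equal caches along which the equilibrium iterates the chaotic tent map exactly. On long chains of this kind, one slot can raise the total routing cost by a factor approaching $4/3$, even for arbitrarily large caches. Finally, under common rates, no addition of storage costs a node more than half of its gain. When servers may be placed along the chain, one slot can come arbitrarily close to halving the social welfare.

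**Index Terms:** Caching networks, selfish caching games, cache paradox, sensitivity of equilibria, chaos.

## I. Introduction

Many caching networks are hierarchies. A request climbs from an access cache through regional caches toward a server, and stops at the first copy that it meets. When the caches have different owners, each owner chooses its contents to reduce its own routing cost. Ma, Yeh, and Huang [1] model this situation as a *selfish caching game* and study its pure strategy Nash equilibria (PSNEs).

One of their findings is a *cache paradox*: an additional cache can worsen the price of anarchy (PoA) [1, Lemma 2]. In their example the new cache stays empty. The equilibrium welfare does not move, and the PoA drops only because the optimum improves. An operator who is about to install storage needs to know something else, namely how the other caches will react.

We study the smallest possible upgrade, one more slot in one cache, and ask two questions. *First, how much of the equilibrium can one slot change? Second, how much harm can that change do?* In a hierarchy, influence runs in one direction and cannot build up around a cycle. One might therefore expect a single slot to be negligible when caches are large. We show that the disturbance can grow exponentially with the number of hops, and that it can leave the network much worse off than before.

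Our main results, all for equal-sized items in hierarchical networks, are as follows.

- *Fibonacci Law:* Under fixed tie-breaking, a node $k$ hops below the new slot replaces at most $F_k$ items. On a chain, this bound can be attained at all nodes simultaneously.
- *Loss of Caching Gain:* Under the same tie-breaking, such a node with capacity $c\ge 1$ keeps at least a fraction $c/(c+F_k)$ of its gain. The fraction can be arbitrarily close to $c/(c+F_{k-1})$. Large caches thus protect a node for only about $\log_\varphi c$ hops, where $\varphi$ is the golden ratio.
- *Onset of Chaos:* Suppose that there is one server and that all nodes have the same request rates. With two popularity levels and ties broken by level, the number of cached items of each level changes by at most one. With three levels, the equilibrium along a suitable chain of equal caches follows the tent map, and one slot can raise the total routing cost by a factor approaching $4/3$.
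- *Tight Bound under Common Rates:* When all nodes have the same rates, added storage never costs a node more than half of its gain. If servers may lie along the chain, this is tight for a single slot and arbitrarily large caches.

Section II discusses related work, and Section III presents the model. Section IV treats arbitrary request rates, and Section V treats common rates. Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

**Selfish Caching.** The caching gain for fixed request paths is due to Ioannidis and Yeh [2], and the game that we study is due to [1]. Other selfish caching and replication games appear in [3]–[5]. These papers address the existence, computation, and efficiency of equilibria. We know of no earlier bound on how far an equilibrium of the game in [1] moves, or how much it deteriorates, when capacity is added.

**More-for-Less Paradoxes.** A new link can slow down selfish traffic [6], [7]. Lin *et al.* [8] use Fibonacci numbers to show that this effect can be exponentially large for two commodities. Their mechanism relies on congestion, which our model does not have. Belady's anomaly [9], [10] shows that a larger FIFO cache can miss more often. It concerns a single cache with a suboptimal eviction rule, whereas every cache here plays a best response. In matching markets, a new position starts a vacancy chain that moves one agent at a time [11]. We show that the corresponding process in a caching hierarchy can branch.

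**Greedy Algorithms and Chaos.** Under common rates, the equilibrium along a path is the output of the locally greedy algorithm of Fisher, Nemhauser, and Wolsey [12]. Theorem 6(a) is a direct application of their argument. Charikar, Henzinger, and Nguyen [13] show that greedy can lose a factor of two against the *optimum* even for product-form weights. Theorem 6(b) makes the same factor appear between two *equilibria* that differ by one slot. If distance is read as time, the single-server equilibrium is also the Reduce-Max rule of bamboo garden trimming [14], [15]. Those papers bound the largest height rather than the sensitivity. Chaos is known to arise in switched flow systems [16] and in learning dynamics in games [17]. In our construction it appears across the nodes of one static equilibrium.

## III. System Model

We use the game of [1] with equal-sized items, restricted to hierarchical networks.

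### A. Hierarchical Networks

The nodes form a rooted tree. A non-root node $s$ has a parent $\pi(s)$, and moving an item from $\pi(s)$ to $s$ costs $w_s>0$. We call the sum of these costs along a path its *distance*, and write $d_s$ for the distance from the root to $s$. A *chain* is a tree that is a path starting at the root.

Each item $i$ in a finite catalog $\mathcal I$ has a set $\mathcal D^i$ of designated servers. This set contains the root and every ancestor of each of its members. The network has a *single server* if $\mathcal D^i$ consists of the root for every $i$. This is the cloud property of [1].

Node $s$ requests item $i$ at rate $\lambda_{si}\ge0$, and all requests travel toward the root. The request pattern is *homogeneous* if $\lambda_{si}=\lambda_i$ for all $s$ and $i$.

### B. Routing Costs and Caching Gains

Node $s$ has an integer capacity $0\le c_s\le|\mathcal I|$ and caches a set $Z_s\subseteq\mathcal I$ with $|Z_s|\le c_s$. The root has no cache. Given a profile $Z$, let $a_{si}(Z)$ be the distance to $s$ from the nearest node, among $s$ and its ancestors, that caches or serves $i$. The routing cost of $s$, its caching gain, and the social welfare are

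$$h_s(Z)=\sum_{i}\lambda_{si}a_{si}(Z),\qquad g_s(Z)=h_s(\emptyset)-h_s(Z),\qquad G(Z)=\sum_s g_s(Z).$$

Each node maximizes its own gain.

### C. Equilibrium

The *value* of item $i$ to node $s$ is

$$q_{si}=\lambda_{si}\bigl(w_s+a_{\pi(s)i}(Z)\bigr)\quad\text{if } s\notin\mathcal D^i,\qquad q_{si}=0\quad\text{otherwise}.$$

Values depend only on the proper ancestors of $s$, and $h_s=\sum_{i\notin Z_s}q_{si}$. Hence the PSNEs are exactly the profiles obtained by letting the nodes, from the root downward, choose feasible sets of maximum total value.

To compare equilibria, we give each node a fixed order of the items. The node caches the $c_s$ items of highest value and breaks ties by this order. We call the resulting PSNE *the equilibrium*. Our examples do not depend on this convention, and their conclusions hold for all PSNEs.

*Remark 1.* The hierarchy matters for existence. Theorem 2 of [1] states that a PSNE exists whenever there is no mixed request loop, but this can fail when a link carries requests in both directions. Take a line $L,s_1,s_2,s_3,R$ with unit costs and unit caches at $s_1,s_2,s_3$. Let $R$ serve items 1 and 3, and let $L$ serve item 2. Give $s_1,s_2,s_3$ the rate vectors $(2,3,0)$, $(4,0,3)$, and $(5,2,0)$. In any PSNE, $s_1$ caches item 1 iff $s_2$ does not, $s_2$ caches it iff $s_3$ does not, and $s_3$ caches it iff $s_1$ does not. So there is no PSNE, although a line has no loop on three or more nodes. We use no theorem of [1] below.

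### D. Adding a Slot

We *add a slot* at node $u$ by raising $c_u$ by one and leaving everything else unchanged. Primes denote quantities after the change. Node $u$ keeps its items and adds one, and only the descendants of $u$ can react. A descendant $s$ *replaces* $|Z_s\setminus Z'_s|$ items. The Fibonacci numbers are $F_0=0$, $F_1=1$, and $F_{k+1}=F_k+F_{k-1}$.

## IV. Impact of One Extra Slot

In this section, we first give a small example in which a slot does harm. We then bound the number of replaced items and the loss of gain for arbitrary request rates.

### A. An Example Where the Social Welfare Drops

**Lemma 1.** *Adding a slot can lower the equilibrium social welfare, even with a single server, two items, and a homogeneous request pattern.*

*Proof.* Let the rates be $\lambda_1=2$ and $\lambda_2=1$. Take a chain with nodes at distances $2,3,5$ from the server, and give the last node four children at distance $8$ from the server. The first node has capacity zero, and all others have capacity one.

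The nodes at distances $3,5,8$ cache items $1,2,1$ and gain $6,11,21$, so $G=6+11+4\cdot21=101$. Now add a slot at the first node. The nodes at distances $2,3,5,8$ cache items $1,2,1,1$ and gain $4,7,13,19$, so $G'=4+7+13+4\cdot19=100$. All choices are strict. ∎

### B. Bound on the Number of Replaced Items

**Theorem 1.**

*(a) In any hierarchical network, when a slot is added at $u$, a descendant $k$ hops below $u$ replaces at most $F_k$ items.*

*(b) Take a single-server chain with non-root nodes $v_0,v_1,\dots,v_n$, any positive link costs, and any capacities with $c_{v_k}\ge F_k$. There are a catalog and request rates such that the PSNE is unique both before and after adding a slot at $v_0$, and every $v_k$ with $k\geq1$ replaces exactly $F_k$ items.*

*Proof.* See Appendix A. ∎

The intuition is as follows. The new slot brings some items closer to a node and pushes others farther away. The node may drop items that came closer, or it may take up items that moved away. It cannot use both effects to displace unrelated items, since the two effects would cancel. So one of the two groups grows by at most the size of the other, while the other does not grow. Alternating between the groups produces the Fibonacci recurrence.

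### C. Bound on the Loss of Caching Gain

**Theorem 2.**

*(a) In any hierarchical network, when a slot is added at $u$, a descendant $s$ that is $k$ hops below $u$ and has $c_s\ge1$ satisfies*

$$g'_s\ \ge\ \frac{c_s}{c_s+F_k}\,g_s .$$

*(b) For all $k\ge2$, $c\ge1$, and $\eta>0$, there is a single-server chain with unique PSNEs before and after the change in which the node $s$ lying $k$ hops below the new slot has capacity $c$, and*

$$\max\Bigl\{\frac{g'_s}{g_s},\frac{G'}{G}\Bigr\}\ \le\ \frac{c}{c+F_{k-1}}+\eta .$$

*If $c\ge F_{k-1}$, all caches in this chain can be given capacity $c$ before the change.*

*Proof.* See Appendix B. ∎

For caches of capacity $c$, the two parts locate a threshold at $\log_\varphi c+O(1)$ hops. The possible relative loss decays geometrically as we move from the threshold toward the new slot. At the largest $k$ with $F_{k-1}\le c$ we have $F_{k-1}>c/2$, so more than a third of the social welfare can be lost. If capacities may differ, the fraction that remains can be arbitrarily small.

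## V. Homogeneous Request Patterns

The examples of Theorems 1 and 2 tune the rates of each node separately. In this section all nodes have the same rates. We show that exponential growth is still possible, and that with a single server it first appears at three popularity levels. We then bound the loss.

### A. Stability with Two Popularity Levels

A *popularity level* is the set of all items with a given rate.

**Theorem 3.** *Consider a single-server hierarchical network with a homogeneous request pattern and two positive rates. Suppose that each node's tie-breaking order lists one level entirely before the other. Then adding a slot changes the number of items of each level in any cache by at most one.*

*Proof.* See Appendix C. ∎

### B. Chaos with Three Popularity Levels

For integers $c,n\ge1$, we define a single-server chain $\mathcal C(c,n)$ with caches $v_1,\dots,v_{9n+3}$, each of capacity $c$. Let $W=200n^{3/2}$. Starting from the server, the link costs are $W,4,2$, followed by $n$ repetitions of

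$$\underbrace{1,\ 2,\ 6,\ 7,\ 2}_{\text{folding block}},\qquad\underbrace{1,\ 2,\ 4,\ 2}_{\text{doubling block}} .$$

We call each repetition a *stage*. The catalog has $c$ *hot* items of rate $2$, $c$ *warm* items of rate $1$, and $2cn$ *cold* items of rate $4/W$.

**Theorem 4.** *In $\mathcal C(c,n)$, add $x_0\in\{0,\dots,c\}$ slots at $v_1$. In every PSNE and for $t=0,\dots,n$, node $v_{9t+3}$ caches $x_t$ warm items and $c-x_t$ hot items, where*

$$x_{t+1}=2\min\{x_t,\ c-x_t\}.$$

*Proof.* See Appendix D. ∎

After division by $c$, this recurrence is the tent map, a standard example of chaos. The equilibrium reproduces its orbit for as many steps as the chain has stages. Without the extra slot, $x_t=0$ throughout. With it, $x_t=2^t$ as long as $2^t\le c$. For $c=2^r$ and $n\ge r$, one slot therefore replaces the entire contents of a cache $9r+2$ hops away.

Intuitively, a folding block lets a node with $x$ free slots draw from a group of $c-x$ items, which produces a minimum. A doubling block makes two groups of equal size compete for the same cache. The cold items fill the space that is left. Their value is nearly constant because the first link is long.

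The number of cold items that get cached depends on the orbit. The disturbance can therefore do lasting harm.

**Theorem 5.** *Let $c=3\cdot2^r$ for an integer $r\ge0$, let $n>r$, and add one slot at $v_1$ in $\mathcal C(c,n)$. For any PSNEs before and after the change,*

$$\frac{\sum_s h'_s}{\sum_s h_s}=\frac43+O\Bigl(\frac1{\sqrt n}+\frac rn\Bigr),$$

*with an absolute implied constant. The routing cost of the last node rises by a factor of at least $\dfrac{2(n-r)}{3\sqrt n}$.*

*Proof.* See Appendix E. ∎

These chains have the cloud, path overlap, and homogeneous request pattern properties of [1], and all their caches are equal. A chain whose length is a large multiple of $\log c$ already shows an increase of close to one third.

### C. Bound on the Loss of Caching Gain

The routing cost of a node can thus grow by an unbounded factor. Its caching gain is better protected.

**Theorem 6.**

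*(a) Consider a hierarchical network with a homogeneous request pattern, and capacities $c'_s\ge c_s$ for all $s$. If $Z$ is any feasible profile for the capacities $c_s$ and $Z'$ is any PSNE for the capacities $c'_s$, then $g_s(Z')\ge g_s(Z)/2$ for every node $s$.*

*(b) For every $c=2^r$ and $\eta>0$, there is a chain with a homogeneous request pattern and with servers placed along it, in which every cache has capacity $c$ and the following holds. After one slot is added at the first cache, $G'\le(1/2+\eta)\,G$ for any PSNEs before and after the change.*

*Proof.* See Appendix F. ∎

Taking $c'_s=c_s$ in part (a) shows that the PoA of these networks is at least $1/2$ at any depth. By part (b), the whole of this gap can open up between two equilibria. The one with less storage is nearly optimal, and the one with more storage is nearly as bad as any equilibrium can be.

## VI. Conclusion

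We determined how much one extra slot can change the equilibrium of a hierarchical selfish caching game. The worst-case number of replaced items is exactly a Fibonacci number, and a constant fraction of the gain can be lost within logarithmically many hops. Common request rates limit the loss of gain to one half. They do not prevent exponential amplification, which is possible with one server and three popularity levels.

Several questions remain open. Our example for the factor $1/2$ uses many servers, and we do not know the best constant for a single server. Under common rates, repeating the doubling block gives growth by a factor $2^{1/4}$ per hop, while our upper bound is $\varphi$. It would also be interesting to know whether chaos occurs when all links have the same cost and all nodes have the same capacity.

## Appendix A: Proof of Theorem 1

**Part (a).** Let $u=v_0,v_1,\dots$ be a downward path. Define the items that have come closer and the items that have moved away:

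$$P_k=\{i:a'_{v_ki}<a_{v_ki}\},\qquad N_k=\{i:a'_{v_ki}>a_{v_ki}\}.$$

Then $|P_0|\le1$ and $N_0=\emptyset$. Fix $k\ge1$, and let $A=Z'_{v_k}\setminus Z_{v_k}$ and $B=Z_{v_k}\setminus Z'_{v_k}$. Both sets have the same size $m_k$.

We claim that $B\subseteq P_{k-1}$ or $A\subseteq N_{k-1}$. Otherwise, pick $i\in B\setminus P_{k-1}$ and $j\in A\setminus N_{k-1}$. Before the change, $v_k$ ranks $i$ above $j$, and its values satisfy

$$q'_i\ge q_i\ge q_j\ge q'_j .$$

If $q'_i=q'_j$, all four values are equal, so the tie-breaking order puts $i$ first. In either case $i$ still ranks above $j$ after the change. This contradicts $j\in A$ and $i\in B$.

An item in $P_k$ is not in $Z_{v_k}$ and is not served by $v_k$. It is therefore either in $A$, or in neither cache and inherited from $P_{k-1}$. The same reasoning applies to $N_k$, so

$$P_k\subseteq(P_{k-1}\setminus B)\cup A,\qquad N_k\subseteq(N_{k-1}\setminus A)\cup B .$$

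If $B\subseteq P_{k-1}$, it follows that

$$m_k\le|P_{k-1}|,\qquad |P_k|\le|P_{k-1}|,\qquad |N_k|\le|N_{k-1}|+|P_{k-1}| .$$

If $A\subseteq N_{k-1}$, the same inequalities hold with $P$ and $N$ exchanged. By induction on $k$,

$$\min\{|P_k|,|N_k|\}\le F_k,\qquad \max\{|P_k|,|N_k|\}\le F_{k+1}. \tag{1}$$

Hence $m_k\le\max\{|P_{k-1}|,|N_{k-1}|\}\le F_k$.

**Part (b).** The catalog consists of an item $z$ and disjoint sets $R_k$ and $Q_k$, for $0\le k\le n$, of sizes $F_k$ and $c_{v_k}-F_k$. Put

$$S_1=\{z\},\qquad S_{k+1}=S_k\cup R_{k-1},$$

so that $|S_k|=F_k$. Node $v_0$ requests only $Q_0$ and $z$, at rates that give them values $2$ and $1$. It caches $Q_0$ before the change and $Q_0\cup\{z\}$ after it.

For $k\ge1$, node $v_k$ requests only $Q_k\cup R_k\cup S_k$. Let $X_k$ denote the equilibrium before the change if $k$ is odd, and the one after it if $k$ is even. We choose the rates inductively while maintaining two properties:

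1. Every node above $v_k$ caches only items that it requests.
2. For every item of $S_k$, the nearest copy above $v_k$ is strictly farther in $X_k$ than in $X_{k+1}$.

Both hold for $k=1$. No ancestor of $v_k$ caches an item of $Q_k\cup R_k$, so we can give these items values $2$ and $1$, respectively, in both equilibria. By the second property, we can choose the rate of each item of $S_k$ so that its value is above $1$ in $X_k$ and below $1$ in $X_{k+1}$. The unique best response of $v_k$ is then $Q_k\cup S_k$ in $X_k$ and $Q_k\cup R_k$ in $X_{k+1}$. So $v_k$ replaces $F_k$ items, and the first property persists.

It remains to check the second property for $S_{k+1}$. Node $v_k$ caches $S_k$ in $X_k$ but not in $X_{k+1}$. The items of $R_{k-1}$ are cached by $v_{k-1}$ in $X_k$, and by none of $v_0,\dots,v_k$ in $X_{k+1}=X_{k-1}$. Both sets are therefore strictly farther from $v_{k+1}$ in $X_{k+1}$ than in $X_{k+2}=X_k$. ∎

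## Appendix B: Proof of Theorem 2

**Part (a).** Let $s=v_k$ and $U=Z_s\cup N_{k-1}$, in the notation of Appendix A. By (1), $c_s\le|U|\le c_s+F_k$. Let $b_i=\lambda_{si}a_{si}(\emptyset)$ be the gain of $s$ on item $i$ when it caches $i$. Let $\gamma_i\le b_i$ be its gain on item $i$ before the change.

An item outside $U$ was not cached by $s$ and has not moved away. After the change it yields at least $\gamma_i$, whatever $s$ does. Node $s$ may cache the $c_s$ items of $U$ with the largest $b_i$. Since it plays a best response,

$$g'_s\ \ge\ \frac{c_s}{|U|}\sum_{i\in U}b_i+\sum_{i\notin U}\gamma_i\ \ge\ \frac{c_s}{c_s+F_k}\sum_i\gamma_i=\frac{c_s}{c_s+F_k}\,g_s .$$

**Part (b).** Apply Theorem 1(b) to $v_0,\dots,v_{k-1}$, and append $s=v_k$ with capacity $c$. Let the link into $v_{k-1}$ cost $1$ and every other link cost $\delta$, so that $d_s=1+k\delta$. Let $T$ be the set of $F_{k-1}$ items that $v_{k-1}$ caches before the change but not after it.

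Node $s$ requests each item of $T$ at rate $1$, and $c$ new items at rate $1+\delta$. It caches the new items in both equilibria. After the change, any cached copy of an item of $T$ lies within distance $(k-1)\delta$ of the server. Hence

$$g_s=c(1+\delta)d_s+F_{k-1}(d_s-\delta),\qquad g'_s\le c(1+\delta)d_s+F_{k-1}(k-1)\delta .$$

As $\delta\to0$, the ratio $g'_s/g_s$ tends to $c/(c+F_{k-1})$. Multiplying all rates of $s$ by a large constant changes no decision and brings $G'/G$ arbitrarily close to $g'_s/g_s$. If $c\ge F_{k-1}$, Theorem 1(b) allows capacity $c$ at every node. ∎

## Appendix C: Proof of Theorem 3

Fix a downward path $v_1,v_2,\dots$ that starts at a child of the root and passes through $u$. Let level $j\in\{1,2\}$ have $n_j$ items of rate $\lambda_j$. Let $S_j(k)$ be the total number of level-$j$ copies cached at $v_1,\dots,v_k$. Number these copies from the top, and let $\tau_j(m)$ be the distance from the root to copy $m$. Put $\tau_j(m)=0$ for $m\le0$.

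Within a level, a node takes the items whose nearest copies are farthest away. By induction on $k$, the level-$j$ items offered to $v_k$ can therefore be indexed as *candidates*

$$m=S_j(k-1)+1,\ \dots,\ S_j(k-1)+n_j,\quad\text{with values}\quad\lambda_j\bigl(d_{v_k}-\tau_j(m-n_j)\bigr),$$

and $v_k$ accepts those with $m\le S_j(k)$.

We claim that for all $j$ and $k$,

$$S_j(k)\le S'_j(k)\le S_j(k)+1. \tag{2}$$

The theorem follows by taking differences in $k$. The claim is clear down to $u$. Below $u$ we have $S'_1(k)+S'_2(k)=S_1(k)+S_2(k)+1$, so it suffices to prove the lower bounds.

Suppose that (2) first fails at $k$, with $S'_j(k)<S_j(k)$. The other level $l$ then has $S'_l(k)\ge S_l(k)+2$. Put $m=S'_j(k)+1$ and $p=S_l(k)+1$. Using (2) at $k-1$,

$$S_j(k-1)\le S'_j(k-1)<m\le S_j(k)\le S_j(k-1)+n_j\le S'_j(k-1)+n_j,$$

$$S'_l(k-1)<p+1\le S'_l(k)\le S'_l(k-1)+n_l\le S_l(k-1)+n_l+1 .$$

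So before the change, $v_k$ accepts candidate $m$ of level $j$, and is offered but rejects candidate $p$ of level $l$. After the change, it accepts candidate $p+1$ of level $l$, and is offered but rejects candidate $m$ of level $j$.

The values of these candidates refer only to copies above $v_k$, where (2) holds. Thus

$$\tau'_j(m-n_j)\le\tau_j(m-n_j),\qquad \tau'_l(p+1-n_l)\ge\tau_l(p-n_l).$$

The level-$j$ candidate has not lost value, and the level-$l$ candidate has not gained value. Ties between the levels are broken in the same way in both equilibria, so the preference of $v_k$ cannot have reversed. This contradiction proves (2). ∎

## Appendix D: Proof of Theorem 4

Call a cold item *fresh* at a node if no proper ancestor caches it. The part of the chain below $v_1$ has length $27n+6$, and

$$\frac4W(27n+6)\le\frac{0.66}{\sqrt n}. \tag{3}$$

A fresh cold item therefore has value $4$ at $v_1$, and a value in $(4,5)$ at every later node. Any other cold item has value below $1$.

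We say that a node is in *state* $\sigma(x)$ if, after it has made its choice:

- $x$ warm items and $c-x$ hot items are at distance $0$ from it, and
- the other $c-x$ warm items and $x$ hot items are at distance $2$.

Table I traces the three entry nodes and one stage. An entry $q[m]$ denotes $m$ items of value $q$, and $y=\min\{x,c-x\}$. The entry rows assume $x$ extra slots at $v_1$. Rows 1–9 assume that the node preceding the stage is in state $\sigma(x)$.

**Table I. Values and best responses in $\mathcal C(c,n)$**

| Node | Link | Hot items | Warm items | Cached, in order of value |
|---|---|---|---|---|
| $v_1$ | $W$ | $2W[c]$ | $W[c]$ | all hot; warm $W[x]$ |
| $v_2$ | 4 | $8[c]$ | $(W+4)[c-x]$, $4[x]$ | warm $(W+4)[c-x]$; hot $8[x]$ |
| $v_3$ | 2 | $12[c-x]$, $4[x]$ | $6[x]$, $2[c-x]$ | hot $12[c-x]$; warm $6[x]$ |
| 1 | 1 | $6[x]$, $2[c-x]$ | $3[c-x]$, $1[x]$ | hot $6[x]$; $c-x$ fresh cold |
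| 2 | 2 | $6[c-x]$, $4[x]$ | $5[c-x]$, $3[x]$ | hot $6[c-x]$; warm $5[y]$; $x-y$ fresh cold |
| 3 | 6 | $16[x]$, $12[c-x]$ | $11[c-x-y]$, $9[x]$, $6[y]$ | all hot |
| 4 | 7 | $14[c]$ | $18[c-x-y]$, $16[x]$, $13[y]$ | warm $18[c-x-y]$, $16[x]$; hot $14[y]$ |
| 5 | 2 | $18[c-y]$, $4[y]$ | $15[y]$, $2[c-y]$ | hot $18[c-y]$; warm $15[y]$ |
| 6 | 1 | $6[y]$, $2[c-y]$ | $3[c-y]$, $1[y]$ | hot $6[y]$; $c-y$ fresh cold |
| 7 | 2 | $6[c-y]$, $4[y]$ | $5[c-y]$, $3[y]$ | hot $6[c-y]$; warm $5[y]$ |
| 8 | 4 | $12[y]$, $8[c-y]$ | $9[c-2y]$, $7[y]$, $4[y]$ | hot $12[y]$; warm $9[c-2y]$; hot $8[y]$ |
| 9 | 2 | $12[c-2y]$, $4[2y]$ | $9[y]$, $6[y]$, $2[c-2y]$ | hot $12[c-2y]$; warm $9[y]$, $6[y]$ |

To pass from one row to the next, reset the values of the cached items to zero. Then add twice the link cost to each hot value and the link cost to each warm value. In every row, the last column fills the cache with the items of highest value. Rows 7 and 8 use $y\le c/2$.

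A tie between a cached and an uncached item occurs only within one group, whose items have the same rate and the same nearest copy. The counts are thus the same in every PSNE.

The entry rows end in state $\sigma(x)$. Rows 1–5 take $\sigma(x)$ to $\sigma(y)$. Rows 6–9 take $\sigma(y)$ to $\sigma(2y)$, for any $y\le c/2$. One stage uses

$$(c-x)+(x-y)+(c-y)=2c-2y\le2c \tag{4}$$

fresh cold items, so the supply of $2cn$ suffices. By induction, $v_{9t+3}$ is in state $\sigma(x_t)$. ∎

## Appendix E: Proof of Theorem 5

By (4), the number of cold items cached by no node up to the end of stage $t$ is

$$f_t=2c(n-t)+\sum_{l=1}^t x_l .$$

We estimate the routing cost of a node in stage $t$.

- By Table I, the hot and warm items contribute $O(c)$.
- By (3), the cold items already cached contribute at most $1.32\,c\sqrt n$.
- The remaining $f_t+O(c)$ cold items contribute $4+O(n^{-1/2})$ each.

Since $f_t\le2cn$, the node pays $4f_t+O(c\sqrt n)$. The three entry nodes together pay $O(cW+cn)=O(cn^{3/2})$. The total routing cost is therefore

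$$36\sum_{t=1}^n f_t+O(cn^{3/2}).$$

Before the change, $x_l=0$ for all $l$, and the total is $36cn^2+O(cn^{3/2})$. After the change, $x_l=2^l$ for $l\le r+1$. Since $2^{r+1}=2c/3$ is a fixed point of the recurrence, $x_l=2c/3$ for all $l>r$. Hence $\sum_{l\le t}x_l=2ct/3+O(cr)$, and the total is $48cn^2+O(cn^{3/2}+cnr)$. This gives the first claim.

Before the change, the last node is in state $\sigma(0)$ and $f_n=0$. Its cost is at most $2c+1.32\,c\sqrt n<4c\sqrt n$. After the change, its cost is at least $4f_n\ge\frac83c(n-r)$. This gives the second claim. ∎

## Appendix F: Proof of Theorem 6

Write $v\preceq s$ if $v$ is $s$ or a non-root ancestor of $s$. On the path from the root to $s$, the servers of item $i$ form an initial segment. Below this segment, the value of each cached copy of $i$ is $\lambda_i$ times its distance from the preceding copy. These distances telescope. So for every profile under a homogeneous request pattern,

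$$g_s=\sum_{v\preceq s}\ \sum_{i\in Z_v}q_{vi}. \tag{5}$$

**Part (a).** Let $q'$ denote the values under $Z'$. Suppose that $a_{si}(Z)<a_{si}(Z')$, and let $v$ be the node nearest to $s$ that caches $i$ in $Z$. No node from $v$ to $s$ serves $i$ or caches it in $Z'$. Hence

$$\lambda_i\bigl(a_{si}(Z')-a_{si}(Z)\bigr)=q'_{vi}.$$

Summing over such items gives

$$g_s(Z)-g_s(Z')\ \le\ \sum_{v\preceq s}\sum_{i\in Z_v}q'_{vi}\ \le\ \sum_{v\preceq s}\sum_{i\in Z'_v}q'_{vi}\ =\ g_s(Z').$$

The second inequality holds because $Z_v$ is feasible for capacity $c'_v$ and $Z'_v$ is a best response. The equality is (5).

**Part (b).** We first amplify the extra slot to a whole cache. We then let the two equilibria run one step out of phase.

*Amplification.* Use the hot, warm, and cold items and the three entry nodes of $\mathcal C(c,r+1)$. Follow them with $r$ doubling blocks and no folding blocks. By Appendix D, the last node is in state $\sigma(0)$ before the change and in state $\sigma(c)$ after it.

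Append a cache over a link of cost $1$. By row 1 of Table I, it takes $c$ cold items before the change and all hot items after it. Then append a cache $u_0$ over a link of cost $2$. At $u_0$, the hot and warm items have values $6$ and $5$ before the change, and $4$ and $3$ after it. Cold items have values below $5$.

*The out-of-phase chain.* Fix $0<\delta\le1/10$ and $\theta=11/2$. Append caches $u_1,\dots,u_m$, where the distance from $u_{k-1}$ to $u_k$ is $\delta^k$. For $0\le k\le m$, add a set $J_k$ of $c$ items with rate

$$\mu_k=\theta(1-\delta)\,\delta^{-(k+1)} .$$

Subdivide the link into $u_k$ by a node without a cache, placed at distance $\theta/\mu_k=\delta^{k+1}/(1-\delta)$ above $u_k$. This distance is less than the cost of the link. The new node and its ancestors are the servers of $J_k$.

An item of $J_k$ has value $0$ at all caches above $u_k$, and value $\theta$ at $u_k$. If $u_k$ does not cache it, its value at $u_{k+1}$ is

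$$\theta+\mu_k\delta^{k+1}=\theta(2-\delta).$$

Once it has been cached at $u_k$ or below, its value at every later cache is less than $\mu_k\sum_{j>k}\delta^j=\theta$.

Before the change, $u_0$ caches the hot items, since $6>\theta$. After the change, it caches $J_0$. In both cases, the hot, warm, and cold items that it leaves uncached have values at most $5$. The rest of the chain has length below $1/9$, so no hot, warm, or cold item reaches value $\theta$ again.

By induction on $k\ge1$, node $u_k$ caches $J_{k-1}$ before the change, at value $\theta(2-\delta)$ per item. After the change, it caches $J_k$, at value $\theta$ per item. By (5),

$$g_{u_k}=g_{u_0}+kc\theta(2-\delta),\qquad g'_{u_k}=g'_{u_0}+kc\theta .$$

Each inserted server node has the same gain as the cache above it. The gains of $u_0$ and its ancestors do not depend on $m$. Therefore $G'/G\to1/(2-\delta)$ as $m\to\infty$. Choosing $\delta$ small and then $m$ large completes the proof. ∎
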